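\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PM}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
\Large\textsc{Lower Bounds for the Block and Dependent Wild\\ Bootstraps on Networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quote}\footnotesize
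\textsc{Abstract.} This paper gives lower bounds for the two network bootstraps of
\citet{K21}, whose blocks are balls in the graph distance. For i.i.d.\ scalar data with
mean $\mu\ne0$ and variance $\sigma^2$, and blocks of size $O(\sqrt n)$, the block
bootstrap is consistent if and only if the variance of the block sizes is negligible
relative to their mean. If the network is drawn from an arbitrary graphon, its confidence
interval is asymptotically too long by a factor of at least $\sqrt{1+\mu^2/\sigma^2}$. This
holds simultaneously for all radii such that the average block size diverges and the
largest is $o(n/\log n)$, and the constant is optimal. For the same networks and radii, the
wild bootstrap variance estimator has worst-case error of order at least $n^{-1/3}$ over
independent heteroskedastic normal data, and at least $n^{-1/4}$ under a doubling
condition. Both rates are attained. For nonrandom networks with blocks of size $o(n)$ and a
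leaf attached to a positive fraction of the nodes, a $d$-dimensional isoperimetric
inequality for the blocks forces the block bootstrap to be inconsistent exactly when
$d\ge2$. Under a fourth moment condition and a mild bound on the largest block, dividing by
the realized size of the pseudo-sample removes the inconsistency.

\medskip
\noindent\textsc{Keywords.} Block bootstrap; Dependent wild bootstrap; Graphon;
Hyperuniformity; Lower bound; Sampled network.
\end{quote}

\section{Introduction}

This paper asks how far the theory of the network bootstrap in
\citet[hereafter K21]{K21} can be improved. That work treats the network dependent
processes of \citet{KMS} and builds two resampling schemes from the balls around the
nodes. The block bootstrap (BB), which extends \citet{Kunsch}, draws balls at random. The
dependent wild bootstrap (DWB), which extends \citet{Shao}, multiplies the centered data by
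random weights whose covariances are the overlaps of the balls.

Both schemes are normalized by the average size of a ball, and their theory requires the
sizes to be nearly equal. For the BB, the variance of the sizes must be of smaller order
than their mean. The condition for the DWB is weaker, and K21 recommends the DWB on this
ground. These conditions are only shown to be sufficient. K21 notes that a star violates
the first one, but leaves open whether it is needed and whether randomly formed networks
can satisfy it. The later general theory in \citet{K26} also concerns sufficient
conditions.

The negative results known to us have other causes. \citet{Leung} shows that low
conductance is necessary for network clusters to be asymptotically independent, and
\citet{KS} prove impossibility results for large clusters. The closest work is
\citet{LZ}, where a natural spatial block bootstrap is shown to fail when the sampling
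sites have a nonuniform density. The failures found here persist when all nodes are
statistically alike.

Two ingredients of our analysis are classical. First, dividing a sum by its expected number
of terms, rather than the realized number, adds a multiple of $\mu^2$ to its variance. This
is the familiar weakness of the Horvitz--Thompson estimator \citep{SSW}. Second, a point
pattern is called \emph{hyperuniform} if the variance of its counts in large Euclidean
balls is negligible relative to their mean \citep{TS}. \citet{Beck} bounds this variance
from below, and independent vacancies are known to destroy hyperuniformity \citep{KT}. The
condition of K21 is hyperuniformity in the graph distance. The Euclidean arguments do not
carry over, because a graph ball is not a fixed window: removing one node changes the
distances between the others. Moreover, a statement about bootstrap quantiles needs more
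than a variance. It needs the empirical distribution of the sizes in the one realized
network, at a radius that may be chosen after seeing that network.

We first show that, for i.i.d.\ data with $\mu\neq0$ and blocks of size $O(\sqrt n)$, the
condition of K21 is necessary. Our main result concerns networks obtained by sampling nodes
from an \emph{arbitrary} population network, a class that contains all graphon models.
Suppose that a fraction $q$ of the population is left out, that the average block size
diverges, and that the largest is $o(n/\log n)$. Then the BB interval is asymptotically too
long by a factor of at least $\sqrt{1+q\mu^2/\sigma^2}$, whatever the radius, and this
factor is attained. The proof rests on an information inequality for the sizes of graph
balls. For $q>0$ the same inequality gives the best possible rates for the DWB variance
estimator under independent heteroskedastic normal data. Next, we give a deterministic
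obstruction caused by leaves and show that its critical isoperimetric dimension is two.
Finally, we turn to the true average of the pseudo-sample, whose suitability K21
questions. Under moment and block size conditions it has the same limit as the Gaussian
DWB. Thus the ranking in K21 is correct for the BB as defined there, and the failures we
exhibit for the BB are due to its normalization.

Section \ref{sec:setup} defines the two procedures. Section \ref{sec:sizes} reduces the
behavior of the BB to that of the block sizes, and Section \ref{sec:main} states the lower
bounds and the examples that attain them. Proofs are in Appendices \ref{app:main} and
\ref{app:aux}.

\section{The Setup}\label{sec:setup}

Let $G_n$ be an undirected, unweighted graph on a set $N_n$ of $n$ nodes. Limits are taken
as $n\to\infty$, possibly along a subsequence. A \emph{radius} $s_n$ is a positive integer
that may depend on $G_n$ but not on the data. The block $B_i$ consists of the nodes at
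shortest path distance at most $s_n$ from $i$, and $b_i:=|B_i|$. Put
\[
\delta_n:=\frac1n\sum_{i\in N_n}b_i,\qquad D_n:=\max_{i\in N_n}b_i,\qquad
\Delta_{n,k}:=\frac1n\sum_{i\in N_n}|b_i-\delta_n|^k .
\]
We write $\delta_n(s)$ for the average block size at another radius $s$.

Each node carries a real observation $Y_i$ with mean $\mu$, and
$T_n:=\sqrt n(\bar Y_n-\mu)$. The lower bounds for the BB are proved in the simplest case
of weak dependence.

\begin{assumption}\label{as:iid}
The $Y_i$ are i.i.d.\ and independent of the networks. Their law does not depend on $n$ and
has mean $\mu\ne0$ and variance $\sigma^2\in(0,\infty)$.
\end{assumption}

When the networks are random, we condition on the $\sigma$-field $\mathcal C$ that they
generate. It plays the role of the common shock in K21.

The BB draws $K_n:=\lfloor n/\delta_n\rfloor$ nodes $u_1,\dots,u_{K_n}$ independently and
uniformly from $N_n$. With $Z_i:=\sum_{j\in B_i}Y_j$ and $\bar Z_n:=n^{-1}\sum_iZ_i$, the
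centered and scaled quasi-average of K21 is
\[
T_n^*:=\frac1{\sqrt n}\sum_{k=1}^{K_n}(Z_{u_k}-\bar Z_n).
\]
Let $\PM^*$ denote probability given the data and the network, and let
$F_n^*(c):=\PM^*(|T_n^*|\le c)$. For $\alpha\in(0,1)$ define
\[
c_n^*:=\inf\{c:F_n^*(c)\ge1-\alpha\},\qquad
CS_n:=[\bar Y_n-c_n^*/\sqrt n,\ \bar Y_n+c_n^*/\sqrt n].
\]
The BB is \emph{consistent} if $\sup_c|F_n^*(c)-\PM(|T_n|\le c)|\to0$ in probability. The
correct limit of $c_n^*$ is $z\sigma$, where $z:=\Phi^{-1}(1-\alpha/2)$.

The DWB uses the matrix $\Omega_n$ with entries $\omega_n(i,j):=|B_i\cap B_j|/\delta_n$.
With Gaussian multipliers, it approximates the law of $T_n$ by
$\mathcal N(0,\hat\Sigma_n)$, where
\[
\hat\Sigma_n:=\frac1n\sum_{i,j\in N_n}\omega_n(i,j)(Y_i-\bar Y_n)(Y_j-\bar Y_n).
\]
Among other conditions, K21 assumes $\Delta_{n,2}/\delta_n\to0$ for the BB (Section 4.1
there) and $\Delta_{n,1}/\delta_n\to0$ for the DWB (Section 4.2 there).

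\section{Block Sizes and the Bootstrap Distribution}\label{sec:sizes}

In this section the networks are nonrandom. Let $L_n:=\sum_{k\le K_n}b_{u_k}$ be the size
of the pseudo-sample, and put
\[
\Lambda_n:=\frac{L_n-K_n\delta_n}{\sqrt n},\qquad
I_n:=\frac1{2n^2\delta_n}\sum_{i,j\in N_n}\min\{(b_i-b_j)^2,n\}.
\]
Thus $I_n$ is a truncated version of $\Delta_{n,2}/\delta_n$ and does not exceed it. The
first result shows that the network matters only through the law of $\Lambda_n$.

\begin{lemma}\label{lem:law}
Suppose that Assumption \ref{as:iid} holds and $D_n=o(n)$. Let $\eta\sim\mathcal N(0,1)$ be
independent of $\Lambda_n$. Then for every $c>0$,
\[
F_n^*(c)-\PM(|\sigma\eta+\mu\Lambda_n|\le c)\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{theorem}\label{thm:iff}
Suppose that Assumption \ref{as:iid} holds and $D_n=o(n)$. The following are equivalent:
\begin{itemize}
\item[(a)] the BB is consistent;
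\item[(b)] $\PM(\mu\in CS_n)\to1-\alpha$ for some $\alpha\in(0,1)$;
\item[(c)] $\Lambda_n\to0$ in probability.
\end{itemize}
They imply that $I_n\to0$. If $D_n=O(\sqrt n)$, they are also equivalent to
\begin{itemize}
\item[(d)] $\Delta_{n,2}/\delta_n\to0$.
\end{itemize}
\end{theorem}

\section{Lower Bounds}\label{sec:main}

\subsection{Sampled networks and graphons}

\begin{assumption}\label{as:sample}
Each $G_n$ has the law of the subgraph induced by a uniformly random set of $n$ nodes of a
population graph with $M_n\ge n$ nodes. The population graph is arbitrary. It may be
random, provided that it is independent of the sampling. Moreover,
$q_n:=1-n/M_n\to q\in(0,1]$.
\end{assumption}

In a graphon model the nodes have i.i.d.\ types, and links form independently given the
types, with probabilities given by a symmetric function of the two types. This function and
the law of the types may change with $n$. Such a model satisfies Assumption
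\ref{as:sample} with $q=1$, since we may generate it on $n^2$ nodes and then sample $n$ of
them. Erd\H{o}s--R\'enyi graphs, stochastic block models with i.i.d.\ labels and random
geometric graphs are covered at every level of sparsity.

\begin{prop}\label{prop:info}
Suppose that Assumption \ref{as:sample} holds. Let $\psi:\R\to\R$ be smooth and
nondecreasing, with $\psi'$ compactly supported. Then with probability one, for all radii
$s_n$ such that $D_n=o(n/\log n)$ and all integers $x_n\le n$ with $x_n\to\infty$,
\[
\limsup_{n\to\infty}\frac1n\sum_{i\in N_n}
\big[2\sqrt q\,\psi'(\xi_i)-\psi(\xi_i)^2\big]\le1,
\qquad\text{where }\xi_i:=\frac{b_i-x_n}{\sqrt{x_n}}.
\]
\end{prop}

For a smooth density, the supremum of $\E[2\sqrt q\,\psi'-\psi^2]$ over all test functions
is $q$ times the Fisher information. The proposition therefore says that, as far as
monotone test functions can tell, the standardized block sizes are no more concentrated
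than $\mathcal N(0,q)$.

\begin{theorem}\label{thm:BB}
Suppose that Assumptions \ref{as:iid} and \ref{as:sample} hold. With probability one, the
following statements hold for all radii $s_n$ such that $D_n=o(n/\log n)$.
\begin{itemize}
\item[(a)] If $\delta_n\to\infty$, then $\liminf_n\Delta_{n,2}/\delta_n\ge q$.
\item[(b)] If $\delta_n\to\infty$, then $\PM(c_n^*\ge c\mid\mathcal C)\to1$ for every
$c<z\sqrt{\sigma^2+q\mu^2}$. Consequently,
\[
\liminf_{n\to\infty}\PM(\mu\in CS_n\mid\mathcal C)\ge
2\Phi\Big(z\sqrt{1+q\mu^2/\sigma^2}\Big)-1>1-\alpha .
\]
\item[(c)] Let $G_n'$ be a union of connected components of $G_n$ with at least $\theta n$
nodes, where $\theta>0$ is fixed. If the average block size in $G_n'$ diverges, then the BB
applied to $G_n'$ is not consistent.
\end{itemize}
\end{theorem}

\begin{remark*}
(i) The exceptional null set does not depend on the radii, so tuning the radius to the
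observed network does not help. By (c), neither does discarding all but a giant component.
(ii) The assumptions of K21 for the BB imply $D_n=o(\sqrt{n\delta_n})$ and
$\delta_n=o(\sqrt n)$, and hence $D_n=o(n^{3/4})$. By (a), they hold for no graphon model
with diverging average block size. (iii) For a fair $0$--$1$ outcome on a graphon network,
the interval is asymptotically at least $\sqrt2$ times too long, and a nominal $5\%$ test
has asymptotic size below $0.6\%$.
\end{remark*}

The DWB is unaffected by $\mu$, but the same fluctuations limit its accuracy. Let
\[
\Risk_n:=\sup\Big(\E\big[(\hat\Sigma_n-\Var(T_n\mid\mathcal C))^2\mid\mathcal C\big]\Big)^{1/2}.
\]
Here the supremum is over data that, given the network, are independent and normal, with a
common mean and with variances in $[1,2]$.

\begin{theorem}\label{thm:DWB}
Suppose that Assumption \ref{as:sample} holds. With probability one, for all radii such
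that $\delta_n\to\infty$ and $D_n=o(n/\log n)$, and for all large $n$,
\[
\Risk_n\ge\max\left\{\frac1{65}\sqrt{\frac q{\delta_n}},\
\frac{\delta_n}{2\sqrt{n\,\delta_n(2s_n)}}\right\}.
\]
In particular, $\liminf_n n^{1/3}\Risk_n>0$. If the doubling condition
$\delta_n(2s_n)=O(\delta_n)$ holds, then $\liminf_nn^{1/4}\Risk_n>0$.
\end{theorem}

The constant in Theorem \ref{thm:BB} and both rates in Theorem \ref{thm:DWB} are optimal.

\begin{prop}\label{prop:sharp}
Let $s_n=1$.
\begin{itemize}
\item[(a)] In Assumption \ref{as:sample}, let the population consist of
$\lceil\sqrt n\,\rceil$ disjoint cliques whose sizes differ by at most one. Alternatively,
let the nodes have i.i.d.\ uniform labels in $\{1,\dots,\lceil\sqrt n\,\rceil\}$, link the
nodes with equal labels, and set $q=1$. Then $\delta_n(2)=\delta_n$ and
$\Risk_n=O_p(n^{-1/4})$. Moreover, $\Delta_{n,2}/\delta_n\to q$ in probability and, under
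Assumption \ref{as:iid}, $c_n^*\to z\sqrt{\sigma^2+q\mu^2}$ in probability.
\item[(b)] For the Erd\H{o}s--R\'enyi graph with link probability $n^{-1/3}$,
$\Risk_n=O_p(n^{-1/3})$.
\end{itemize}
In both cases $\delta_n\to\infty$ and $D_n=o(n/\log n)$ a.s.
\end{prop}

\subsection{Networks with leaves}
Randomness is not needed for the BB to fail. A \emph{leaf} is a node of degree one. For a
set $B$ of nodes, let $\partial B$ be the set of nodes outside $B$ that have a neighbor in
$B$.

\begin{assumption}\label{as:leaf}
The networks are nonrandom. There are $\theta,\kappa\in(0,1]$ and a real $d\ge1$ such that
at least $\theta n$ nodes are adjacent to a leaf, and
$|\partial B_i|\ge\kappa\,b_i^{1-1/d}$ for all $i\in N_n$.
\end{assumption}

\begin{theorem}\label{thm:leaf}
Suppose that Assumptions \ref{as:iid} and \ref{as:leaf} hold with $d\ge2$, and that
$D_n=o(n)$. Then the BB is not consistent. If $d>2$ and $\delta_n\to\infty$, then
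\[
\PM\big(c_n^*\ge c\,|\mu|\,\delta_n^{1/2-1/d}\big)\to1
\]
for a constant $c>0$ that depends only on $\alpha$, $\theta$ and $\kappa$.
\end{theorem}

The following periodic networks show that neither the critical dimension nor the exponent
can be improved. Given a real $d\ge1$ and an integer $s$, put $k:=\lfloor d\rfloor$ and
$w:=\lceil s^{d-k}\rceil$. On the torus $(\Z/s^5\Z)^k\times\Z/w\Z$, link two distinct nodes
if they differ by at most one in every coordinate. Attach one leaf to each node of the
torus, use the radius $s$, and let $s\to\infty$.

\begin{prop}\label{prop:torus}
These networks have bounded degrees and satisfy Assumption \ref{as:leaf} with the given
$d$. Also $D_n=o(\sqrt n)$, and $\omega_n(i,j)\to1$ uniformly over pairs at bounded
distance. Under Assumption \ref{as:iid}:
\begin{itemize}
\item[(a)] if $d<2$, the BB is consistent;
\item[(b)] if $d=2$, then $c_n^*\to z\sqrt{\sigma^2+8\mu^2}$ in probability;
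\item[(c)] if $d>2$, then $c_n^*=O_p(\delta_n^{1/2-1/d})$.
\end{itemize}
\end{prop}

\subsection{The true average}
Consider the statistic obtained by dividing by the realized size of the pseudo-sample,
\[
T_n^\dagger:=\sqrt n\left(\frac1{L_n}\sum_{k=1}^{K_n}Z_{u_k}-\frac{\bar Z_n}{\delta_n}\right).
\]
The next result allows for dependence and does not require $\Delta_{n,2}/\delta_n$ to be
small.

\begin{prop}\label{prop:true}
Let the networks be nonrandom with $D_n^2=o(n\delta_n)$. Suppose that for some constant $C$,
\begin{equation}\label{eq:four}
\E\Big(\sum_{i\in N_n}a_i(Y_i-\mu)\Big)^4\le C\|a\|^4\quad\text{for all $n$ and }a\in\R^n .
\end{equation}
If $\hat\Sigma_n\to\Sigma>0$ in probability, then
$\sup_t|\PM^*(T_n^\dagger\le t)-\Phi(t/\sqrt\Sigma)|\to0$ in probability. Under Assumption
\ref{as:iid} with $\E Y_1^4<\infty$, condition \eqref{eq:four} holds and
$\hat\Sigma_n\to\sigma^2$ in probability.
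\end{prop}

In particular, for i.i.d.\ data with four moments on the networks of Propositions
\ref{prop:sharp} and \ref{prop:torus}, both the Gaussian DWB and the bootstrap based on
$T_n^\dagger$ are consistent.

\section{Conclusion}

For blocks of size $O(\sqrt n)$, the hyperuniformity condition behind the network block
bootstrap cannot be weakened. Over the ranges of block sizes considered above, it fails for
all graphon models, for all networks with a positive fraction of nodes missing at random,
and for networks with many leaves and isoperimetric dimension at least two. The resulting
intervals are too long, so the quasi-average should be replaced with the true average.

Our bounds concern these particular procedures, with scalar data, unweighted graphs and
radii that do not depend on the data. We do not know whether the factor $\log n$ in Theorem
\ref{thm:BB} can be removed, or whether the constant in part (b) remains valid on the giant
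component alone.

\begin{thebibliography}{99}

\bibitem[Aizenman et~al.(1987)]{AKN}
Aizenman, M., Kesten, H., Newman, C.~M., 1987. Uniqueness of the infinite cluster and
continuity of connectivity functions for short and long range percolation. Communications
in Mathematical Physics 111, 505--531.

\bibitem[Beck(1987)]{Beck}
Beck, J., 1987. Irregularities of distribution. I. Acta Mathematica 159, 1--49.

\bibitem[Chatterjee(2019)]{Chatterjee}
Chatterjee, S., 2019. A general method for lower bounds on fluctuations of random
variables. Annals of Probability 47, 2140--2171.

\bibitem[Esseen(1968)]{Esseen}
Esseen, C.-G., 1968. On the concentration function of a sum of independent random
variables. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 9, 290--308.

\bibitem[Hoeffding(1952)]{H52}
Hoeffding, W., 1952. The large-sample power of tests based on permutations of observations.
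Annals of Mathematical Statistics 23, 169--192.

\bibitem[Hoeffding(1963)]{H63}
Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. Journal
of the American Statistical Association 58, 13--30.

\bibitem[Kim and Torquato(2018)]{KT}
Kim, J., Torquato, S., 2018. Effect of imperfections on the hyperuniformity of many-body
systems. Physical Review B 97, 054105.

\bibitem[Kojevnikov(2021)]{K21}
Kojevnikov, D., 2021. The bootstrap for network dependent processes. arXiv:2101.12312.

\bibitem[Kojevnikov(2026)]{K26}
Kojevnikov, D., 2026. On the conditional consistency of the bootstrap. arXiv:2611.02243.

\bibitem[Kojevnikov et~al.(2021)]{KMS}
Kojevnikov, D., Marmer, V., Song, K., 2021. Limit theorems for network dependent random
variables. Journal of Econometrics 222, 882--908.

\bibitem[Kojevnikov and Song(2023)]{KS}
Kojevnikov, D., Song, K., 2023. Some impossibility results for inference with cluster
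dependence with large clusters. Journal of Econometrics 237. arXiv:2109.03971.

\bibitem[K\"unsch(1989)]{Kunsch}
K\"unsch, H.~R., 1989. The jackknife and the bootstrap for general stationary observations.
Annals of Statistics 17, 1217--1241.

\bibitem[Lahiri and Zhu(2006)]{LZ}
Lahiri, S.~N., Zhu, J., 2006. Resampling methods for spatial regression models under a
class of stochastic designs. Annals of Statistics 34, 1774--1813.

\bibitem[Lei and Rinaldo(2015)]{LR}
Lei, J., Rinaldo, A., 2015. Consistency of spectral clustering in stochastic block models.
Annals of Statistics 43, 215--237.

\bibitem[Leung(2023)]{Leung}
Leung, M.~P., 2023. Network cluster-robust inference. Econometrica 91, 641--667.

\bibitem[O'Donnell and Servedio(2007)]{OS}
O'Donnell, R., Servedio, R.~A., 2007. Learning monotone decision trees in polynomial time.
SIAM Journal on Computing 37, 827--844.

\bibitem[S\"arndal et~al.(1992)]{SSW}
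S\"arndal, C.-E., Swensson, B., Wretman, J., 1992. Model Assisted Survey Sampling.
Springer, New York.

\bibitem[Shao(2010)]{Shao}
Shao, X., 2010. The dependent wild bootstrap. Journal of the American Statistical
Association 105, 218--235.

\bibitem[Torquato and Stillinger(2003)]{TS}
Torquato, S., Stillinger, F.~H., 2003. Local density fluctuations, hyperuniformity, and
order metrics. Physical Review E 68, 041113.

\end{thebibliography}

\appendix

\section{Proofs of the Main Results}\label{app:main}

We often drop the index $n$. Let $\A$ be the symmetric $0$--$1$ matrix with $\A_{iv}=1$ if
and only if $v\in B_i$. Then $\Omega=\A^2/\delta$, $\tr\Omega=n$, and the operator norm
satisfies $\|\A\|\le D$. If $D=o(n)$, then $K\to\infty$ and $K\delta/n\to1$. With
$e_v:=Y_v-\mu$ we have
\begin{equation}\label{eq:dec}
T^*=R+\mu\Lambda,\qquad R:=\frac1{\sqrt n}\sum_vW_ve_v,\qquad
W_v:=\sum_{k\le K}\Big(\A_{u_kv}-\frac{b_v}n\Big).
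\end{equation}
Each $W_v$ is a centered binomial variable, so $\E\|W\|^2\le K\delta\le n$. Hence
$\E R^2\le\sigma^2$ under Assumption \ref{as:iid}. Also
$\E\Lambda^2=K\Delta_{n,2}/n\le\Delta_{n,2}/\delta$. The function $V$ is defined in Lemma
\ref{lem:sizes}, and $V(\sqrt n)=2\delta I/n$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:law}}]
By passing to subsequences, we may assume that $I\to\infty$ or that $I$ is bounded.

Let $I\to\infty$. For fixed $y\ge1$ we have
$KV(y\sqrt n)\ge y^{-2}KV(\sqrt n)\to\infty$. By Lemma \ref{lem:sizes}(c),
$|\Lambda|\to\infty$ in probability. Since $R=O_p(1)$ and $\mu\neq0$, both $\E F^*(c)$ and
$\PM(|\sigma\eta+\mu\Lambda|\le c)$ tend to zero.

Now let $I$ be bounded. We first remove the large blocks. Put $t:=\delta K^{1/4}$, so that
$t\ge4\delta$ eventually, $t=o(n)$ and $t^2/\delta=o(n)$. At least half of the nodes $j$
have $b_j\le2\delta$. For such $j$ and for $b_i>t$,
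\[
\min\{(b_i-b_j)^2,n\}\ge b_i\min\{t/4,n/D\}.
\]
It follows that
\[
\frac1{n\delta}\sum_{i:\,b_i>t}b_i\le\frac{2I}{\min\{t/4,n/D\}}\to0 .
\]
Obtain $\A^\circ$ from $\A$ by setting to zero the rows and columns with $b_i>t$. This
changes $o(n\delta)$ entries. Put $\pi_v:=n^{-1}\sum_i\A^\circ_{iv}\le t/n$ and
$a_k:=(\A^\circ_{u_kv}-\pi_v)_v$, and let $W^\circ:=\sum_{k\le K}a_k$. The coordinates of
$W-W^\circ$ are again centered binomials, so $\E\|W-W^\circ\|^2=o(n)$. Replacing $W$ with
$W^\circ$ therefore changes $R$ by $o_p(1)$.

Let $\Gamma$ be the covariance matrix of $W^\circ$. Then
\[
\tr\Gamma=K\sum_v\pi_v(1-\pi_v)=n(1-o(1)),\qquad
\|\Gamma\|\le\frac Kn\|\A^\circ\|^2\le\frac{t^2}\delta=o(n),
\]
so that $\|\Gamma\|_F^2=o(n^2)$. The $a_k$ are i.i.d.\ and centered, with
$\|a_k\|^2\le2t$. If $\tilde W^\circ$ is computed from a second, independent resample, then
\begin{align*}
\Var\|W^\circ\|^2&\le K\,\E\|a_1\|^4+2\|\Gamma\|_F^2\le2tn+o(n^2)=o(n^2),\\
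\E\langle W^\circ,\tilde W^\circ\rangle^2&=\|\Gamma\|_F^2=o(n^2),\\
\sum_v\E(W_v^\circ)^4&\le\sum_v(K\pi_v+3K^2\pi_v^2)\le n+3nK^{1/4}=o(n^2).
\end{align*}
Thus, in probability, $W^\circ/\sqrt n$ and $\tilde W^\circ/\sqrt n$ are asymptotically
orthonormal and their largest coordinates tend to zero.

We finish with the two-replicate argument of \citet{H52}. Condition on both resamples,
which fixes $\Lambda$ and its copy $\tilde\Lambda$. By the Lindeberg theorem and the
Cram\'er--Wold device, the conditional law of $(R,\tilde R)$ converges to the law of two
independent $\mathcal N(0,\sigma^2)$ variables, uniformly over rectangles, in probability.
With $g_n:=\PM(|\sigma\eta+\mu\Lambda|\le c)$, this gives $\E F^*(c)=g_n+o(1)$ and
$\E F^*(c)^2=g_n^2+o(1)$. Hence $F^*(c)-g_n\to0$ in mean square.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:iff}}]
We have $T_n\Rightarrow\sigma\eta$, and the limit is continuous. So (c) implies (a) by
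Lemma \ref{lem:law}. Next, (a) gives $c^*\to z\sigma$ in probability, which implies (b).

Suppose that (c) fails, so that $\PM(|\Lambda|\ge\epsilon)\ge\epsilon$ along a subsequence
for some $\epsilon>0$. The function $y\mapsto\PM(|\sigma\eta+y|\le c)$ is even and strictly
decreasing in $|y|$. Along the subsequence,
\[
\PM(|\sigma\eta+\mu\Lambda|\le c)\le(1-\epsilon)\PM(|\sigma\eta|\le c)
+\epsilon\,\PM(|\sigma\eta+\mu\epsilon|\le c).
\]
For any $\alpha$, the right side is below $1-\alpha$ at $c=z\sigma$, and hence at some
$c>z\sigma$. By Lemma \ref{lem:law}, $\PM(c^*\ge c)\to1$ along the subsequence, so (b)
fails.

Now assume (c), and let $b,b'$ be as in Lemma \ref{lem:sizes}. Then
\[
|\E e^{\mathrm it\Lambda}|^2\le\exp\big(-K\,\E[1-\cos(t(b-b')/\sqrt n)]\big),
\]
and the left side tends to one uniformly in $t\in[0,2]$. Since
$\int_0^2(1-\cos ty)\,dt\ge\min\{y^2,1\}$, we get $KV(\sqrt n)\to0$, that is, $I\to0$. If
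$D\le C\sqrt n$ with $C\ge1$, then $\Delta_{n,2}/\delta\le C^2I$, which gives (d). Finally,
(d) implies (c) because $\E\Lambda^2\le\Delta_{n,2}/\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:info}}]
We condition on the population graph. No bound below depends on it. We take $n$ large
enough that $q_n>0$.

\emph{Step 1: discretization.} Let $\psi'$ vanish outside $(-H,H)$. Fix integers
$s,x\in[1,n]$ and put
\[
h:=\lceil x+H\sqrt x\,\rceil+1,\qquad g(j):=\psi\Big(\frac{j-x}{\sqrt x}\Big),\qquad
\nabla g(j):=g(j)-g(j-1),
\]
\[
f(j):=2\sqrt{q_n/h}\;j\,\nabla g(j)-g(j)^2,\qquad \bar f:=\frac1n\sum_{i\in N_n}f(b_i).
\]
The function $g$ is constant on $\{h-1,h,\dots\}$. Since $h\le(H+3)x$, there is a constant
$C$, depending only on $\psi$, such that
\begin{equation}\label{eq:gbound}
0\le2\sqrt{q_n/h}\,\nabla g\le C/h,\qquad g^2\le C .
\end{equation}
As $n,x\to\infty$, the difference between $f(j)$ and the value of $2\sqrt q\,\psi'-\psi^2$
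at $(j-x)/\sqrt x$ tends to zero uniformly in $j\ge1$. It suffices to bound $\bar f$.

\emph{Step 2: exploring a few blocks.} For the moment, let each population node be present
independently with probability $p:=n/M_n$. Given that exactly $n$ nodes are present, they
form a uniformly random set of size $n$. We examine the statuses of the nodes in $m$
rounds. In round $k$ we draw population nodes independently and uniformly, examining each,
until a present node $v_k$ is drawn. Let $S_k$ be the set of all nodes examined up to this
moment. We then run the exploration of Lemma \ref{lem:block} from $v_k$ with $S=S_k$, and
record
\[
U_k:=2\sqrt{q_n/h}\;|B_{v_k}\setminus S_k|\,\nabla g(b_{v_k})-g(b_{v_k})^2 .
\]
If no node is present, we stop once all nodes have been examined and set every $U_k=0$.

The exploration either finds $B_{v_k}$ or shows that $b_{v_k}\ge h$. In the latter case
$U_k=-g(h)^2$. Thus $U_k$ is known after round $k$, and $|U_k|\le C$. Given the history up
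to the choice of $v_k$, the unexamined nodes are still present independently with
probability $p$. Lemma \ref{lem:block} and the inequality $2y-y^2\le1$ show that the
conditional mean of $U_k$ is at most one. By Azuma's inequality,
\begin{equation}\label{eq:az1}
\PM\Big(\frac1m\sum_{k\le m}U_k>1+\epsilon\Big)\le e^{-m\epsilon^2/(8C^2)} .
\end{equation}

\emph{Step 3: comparison with all blocks.} Now condition instead on the whole set of
present nodes, and suppose that it has size $n$. Then $v_k$ is uniform on this set and
independent of the earlier rounds. Those rounds examined at most $mh$ present nodes, and
each of these lies in at most $D$ blocks. So the conditional mean of $|B_{v_k}\cap S_k|$
given the earlier rounds is at most $1+mhD/n$. By \eqref{eq:gbound}, the conditional mean
of $U_k$ is at least $\bar f-C(1/h+mD/n)$. A second application of Azuma's inequality,
combined with \eqref{eq:az1}, gives
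\[
\PM\Big(n\text{ nodes are present and }
\bar f>1+2\epsilon+C\Big(\frac1h+\frac{mD}n\Big)\Big)\le2e^{-m\epsilon^2/(8C^2)} .
\]

\emph{Step 4: uniformity.} Take $m:=\lceil40C^2\epsilon^{-2}\log n\rceil$, so that the last
bound is at most $2n^{-5}$. The number of present nodes is binomial with mean and mode $n$
and variance at most $n$. By Chebyshev's inequality, it equals $n$ with probability at
least $3/(20\sqrt n)$. We condition on this event and sum over $s,x\le n$, noting that
larger radii give the same blocks as $s=n$. Under Assumption \ref{as:sample}, with
probability $1-O(n^{-5/2})$,
\[
\bar f\le1+2\epsilon+C(1/x+mD/n)\quad\text{for all }s\text{ and all }x\le n .
\]
By the Borel--Cantelli lemma, almost surely this holds for each rational $\epsilon>0$ and
all large $n$. The last term tends to zero whenever $x_n\to\infty$ and $D_n=o(n/\log n)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:BB}}]
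Fix a smooth odd function $\chi$ with $0\le\chi'\le1$, $\chi'=1$ on $[-1,1]$ and $\chi'=0$
outside $[-2,2]$. Fix a realization of the networks for which Proposition \ref{prop:info}
holds for all the functions $\psi(t)=\lambda\chi((t-a)/w)$ with rational $a$ and rational
$\lambda,w>0$. Almost every realization has this property. The choice $\lambda=1/2$, $a=0$
has $|\psi|\le1$ and $\psi'=1/(2w)$ on $[-w,w]$. So for all $s_n,x_n$ as in that
proposition,
\begin{equation}\label{eq:window}
\limsup_{n\to\infty}\frac1n\#\{i:|b_i-x_n|\le w\sqrt{x_n}\}\le\frac{2w}{\sqrt q}.
\end{equation}

\emph{Parts (a) and (b).} By Lemma \ref{lem:law}, part (b) follows once we show that for
every $c>0$,
\begin{equation}\label{eq:goal}
\limsup_{n\to\infty}\PM(|\sigma\eta+\mu\Lambda|\le c)\le
2\Phi\big(c/\sqrt{\sigma^2+q\mu^2}\big)-1 .
\end{equation}
We may pass to subsequences. If $I\to\infty$, then $\Delta_{n,2}/\delta\to\infty$, and
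$|\Lambda|\to\infty$ in probability as in the proof of Lemma \ref{lem:law}. Both (a) and
\eqref{eq:goal} follow.

Suppose that $I$ is bounded, and let $x$ be an integer median of the block sizes. Lemma
\ref{lem:sizes}(a) and (b), with $t=\sqrt n$, give
\begin{equation}\label{eq:median}
\frac1n\#\{i:|b_i-x|\ge y\}\le\frac{4\delta I}{y^2}\quad(0<y\le\sqrt n),\qquad
|x-\delta|\le\sqrt{2\delta I}+\frac{2\delta ID}n .
\end{equation}
Hence $x/\delta\to1$, and the empirical laws $\rho_n$ of $\xi_i=(b_i-x)/\sqrt x$ are tight.
We may assume that $\rho_n\Rightarrow\rho$. Proposition \ref{prop:info} yields
$\int(2\sqrt q\,\psi'-\psi^2)\,d\rho\le1$ for $\psi(t)=\lambda w\chi((t-a)/w)$. Here
$|\psi(t)|\le\lambda|t-a|$, and $\psi'\to\lambda$ boundedly as $w\to\infty$. Therefore
\[
2\sqrt q\,\lambda\le1+\lambda^2\int(t-a)^2\,d\rho(t).
\]
Letting $\lambda\to q^{-1/2}$ shows that $\int(t-a)^2d\rho\ge q$ for every rational $a$.
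Thus $\Var\rho\in[q,\infty]$. Since $\Delta_{n,2}/\delta=(x/\delta)\Var\rho_n$ and the
variance is lower semicontinuous under weak convergence, (a) follows.

Choose a large $H$ with $\rho(\{\pm H\})=0$. Let $v_H$ be $\rho([-H,H])$ times the variance
of $\rho$ conditioned on $[-H,H]$. Then $v_H\to\Var\rho$ as $H\to\infty$. Up to a nonrandom
shift, $\Lambda$ equals $\sqrt{x/n}\sum_{k\le K}\xi_{u_k}$, and $xK/n\to1$. Condition on
the set of $k$ with $|\xi_{u_k}|>H$ and on the values of those terms. The other terms are
i.i.d.\ and bounded, and their number is $K(\rho([-H,H])+o_p(1))$. By the Berry--Esseen
theorem, the conditional law of $\Lambda$ is within $o_p(1)$, in the Kolmogorov distance,
of a translate of $\mathcal N(0,v_H)$. A normal law gives the most mass to an interval of
given length when the interval is centered at its mean. So the left side of
\eqref{eq:goal} is at most $2\Phi(c/\sqrt{\sigma^2+v_H\mu^2})-1$. Letting $H\to\infty$
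proves \eqref{eq:goal}. The coverage bound follows from $T_n\Rightarrow\sigma\eta$.

\emph{Part (c).} The blocks of $G_n'$ are blocks of $G_n$. If the BB on $G_n'$ were
consistent, the quantity $I$ of $G_n'$ would tend to zero by Theorem \ref{thm:iff}. Let
$x_n$ be an integer median of the block sizes of $G_n'$. By \eqref{eq:median} applied to
$G_n'$, we have $x_n\to\infty$, and for every $w>0$ all but $o(n)$ nodes of $G_n'$ satisfy
$|b_i-x_n|\le w\sqrt{x_n}$. This contradicts \eqref{eq:window} when $2w<\theta\sqrt q$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:DWB}}]
Let $\Pi$ be the orthogonal projection onto the complement of the vector of ones $\one$.
Put $Q:=\Pi\Omega\Pi$, so that $\hat\Sigma=e^\top Qe/n$, and
\[
r:=\frac{\one^\top\Omega\one}{n^2}=\frac{\sum_ib_i^2}{n^2\delta}\in[\delta/n,\,D/n].
\]
We have $Q_{ii}=b_i/\delta-2(\Omega\one)_i/n+r$, and $\Omega$ has nonnegative entries.
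Hence
\begin{equation}\label{eq:diag}
\frac1n\tr Q=1-r,\qquad
\Big|\frac1n\sum_i|Q_{ii}-1|-\frac{\Delta_{n,1}}\delta\Big|\le3r .
\end{equation}
If the variances are $\sigma_i^2$, the bias of $\hat\Sigma$ is
$n^{-1}\sum_i(Q_{ii}-1)\sigma_i^2$. Unit variances give $\Risk\ge r$. The two choices
$\sigma_i^2=\frac32\pm\frac12\sgn(Q_{ii}-1)$ give biases that differ by
$n^{-1}\sum_i|Q_{ii}-1|$. So $2\Risk\ge\Delta_{n,1}/\delta-3r$, and therefore
$5\Risk\ge\Delta_{n,1}/\delta$.

Apply \eqref{eq:window} with $x_n=\lceil\delta\rceil$ and a rational
$w\in[\sqrt q/6,\sqrt q/5]$. For large $n$, at least half of the nodes have
$|b_i-\delta|\ge\sqrt{q\delta}/6-1$. So $\Delta_{n,1}\ge\sqrt{q\delta}/13$ eventually,
which proves the first bound.

With unit variances, $\Var\hat\Sigma=2\|Q\|_F^2/n^2$. The matrix $Q$ has the same nonzero
eigenvalues as $\A\Pi\A/\delta=\Omega-\A\one\one^\top\A/(n\delta)$, and the subtracted
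matrix has Frobenius norm $nr$. Thus $\Risk\ge\|\Omega\|_F/n-r$, and so
$2\Risk\ge\|\Omega\|_F/n$. The matrix $\Omega$ has $n\delta_n(2s_n)$ nonzero entries, and
their sum is $n^2r\ge n\delta$. The Cauchy--Schwarz inequality gives the second bound. The
two rates follow by minimizing over $\delta$, using $\delta_n(2s_n)\le n$ for the first.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sharp}}]
For variances in $[1,2]$, we have $\Var\hat\Sigma\le8\|Q\|_F^2/n^2\le8\|Q\|/n$, where
$\|Q\|=\|\A\Pi\|^2/\delta$. With \eqref{eq:diag}, this gives
\begin{equation}\label{eq:upper}
\Risk\le\frac{2\sqrt{\Delta_{n,2}}}\delta+\frac{6D}n+\frac{\sqrt8\,\|\A\Pi\|}{\sqrt{n\delta}} .
\end{equation}

(a) The blocks are the sampled cliques, at radius one and at radius two. Put
$\ell:=n/\lceil\sqrt n\,\rceil$. Each block size is hypergeometric, or binomial in the
second model, with mean $\ell+O(1)$. The Chernoff bounds for binomial variables also hold
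for hypergeometric ones \citep[Theorem 4]{H63}. So almost surely
$\max_i|b_i-\ell|\le\ell^{2/3}$ for all large $n$. Also $\delta\ge\ell$ by the
Cauchy--Schwarz inequality.

Given that a node $i$ is sampled, $b_i-1$ is hypergeometric with mean $\ell+O(1)$. Its
variance is at most its mean times $(M_n-n)/(M_n-2)$, a factor that tends to $q$. In the
second model $b_i-1$ is binomial, with variance at most $\ell$. In both cases,
\[
\E\frac{\Delta_{n,2}}\delta\le\frac1{n\ell}\,\E\sum_i(b_i-\ell)^2\le q+o(1).
\]
Together with Theorem \ref{thm:BB}(a), this shows that $\Delta_{n,2}/\delta\to q$ in
probability. The summands of $\Lambda$ are eventually bounded by
$2\ell^{2/3}/\sqrt n\to0$. So the conditional law of $\Lambda$ converges to
$\mathcal N(0,q)$ in probability. Lemma \ref{lem:law}, applied along almost surely
convergent subsequences, gives the limit of $c^*$. Since $\|\A\Pi\|\le D\sim\delta\sim\sqrt n$,
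the bound \eqref{eq:upper} is $O_p(n^{-1/4})$.

(b) Here $b_i-1$ is binomial. So $D\sim\delta\sim n^{2/3}$ a.s.\ and
$\Delta_{n,2}=O_p(n^{2/3})$. For link probabilities $p\ge(\log n)/n$, the adjacency matrix
differs from its mean by $O_p(\sqrt{np})$ in operator norm \citep[Theorem 5.2]{LR}. Hence
$\|\A\Pi\|=O_p(n^{1/3})$, and \eqref{eq:upper} is $O_p(n^{-1/3})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:leaf}}]
Let $i$ be a leaf with neighbor $j$. Every node other than $i$ in their component is
exactly one step closer to $j$ than to $i$. So $B_j$ is the ball of radius $s_n+1$ around
$i$, and
\begin{equation}\label{eq:leaf}
b_j-b_i=|\partial B_i|\ge\kappa\,b_i^{1-1/d}.
\end{equation}
In particular, $j$ is not itself a leaf. Hence there are at least $\theta n$ disjoint pairs
$(i,j)$ of this kind.

Put $y:=\delta^{1-1/d}$ and $\gamma:=\delta^{1/2-1/d}\ge1$. For $\epsilon>0$ let
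$t:=\epsilon\gamma\sqrt n$, so that $t^2\le2\epsilon^2Ky^2$. Let $x$ be a median of the
block sizes.

Suppose first that $x\ge\delta/2$. Then each pair contains a node whose block size differs
from $x$ by at least $\kappa y/8$. Indeed, if $b_i<\delta/4$, the leaf is such a node.
Otherwise $b_j-b_i\ge\kappa y/4$ by \eqref{eq:leaf}. Lemma \ref{lem:sizes}(a) gives
\[
KV(t)\ge\frac\theta2\min\Big\{\frac{\kappa^2}{128\epsilon^2},K\Big\}.
\]
If instead $x<\delta/2$, then $t\sqrt{V(t)}+DV(t)\ge\delta/2$ by Lemma \ref{lem:sizes}(b).
Since $y\le\delta$, this gives
\[
KV(t)\ge\min\Big\{\frac1{32\epsilon^2},\frac{K\delta}{4D}\Big\}.
\]
In either case $KV(t)\ge\theta\kappa^2/(256\epsilon^2)$ for large $n$. By Lemma
\ref{lem:sizes}(c),
\[
\limsup_{n\to\infty}\PM(|\Lambda|\le\epsilon\gamma)\le\frac{32C_0\epsilon}{\kappa\sqrt\theta}.
\]
Choose $\epsilon$ so that the right side equals $(1-\alpha)/2$. Then $\Lambda$ does not
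tend to zero, and the BB is not consistent by Theorem \ref{thm:iff}. If $d>2$ and
$\delta\to\infty$, then $\gamma\to\infty$. By \eqref{eq:dec},
\[
F^*(|\mu|\epsilon\gamma/2)\le\PM(|\Lambda|\le\epsilon\gamma)
+\PM^*(|R|\ge|\mu|\epsilon\gamma/2)\le\frac{1-\alpha}2+o_p(1).
\]
This proves the second assertion with $c=\epsilon/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:torus}}]
The degrees are at most $3^{k+1}$. Since $w\le s$, a ball of radius $r\in[s/2,s+1]$ in the
torus has $m(r):=w(2r+1)^k$ nodes. After the leaves are attached, a ball of radius $r$
within bounded distance of $s$ has size $m(r)+m(r-1)$ if its center is in the torus. It has
size $m(r-1)+m(r-2)$ if its center is a leaf. All these sizes are asymptotic to
$2^{k+1}ws^k\asymp s^d$. The boundaries of the blocks have sizes $m(s+1)-m(s-1)$ and
$m(s)-m(s-2)$. Both are asymptotic to $2^{k+1}kws^{k-1}\asymp s^{d-1}$.

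So Assumption \ref{as:leaf} holds with $\theta=1/2$, and $D=o(\sqrt n)$ because
$n=2ws^{5k}$. If $i$ and $j$ are at distance $r$, then $B_i\cap B_j$ contains the ball of
radius $s-r$ around $i$. This gives $\omega(i,j)\to1$ for bounded $r$.

The block sizes take two values, each on half of the nodes. Therefore
\[
\frac{\Delta_{n,2}}\delta=\frac{(m(s)-m(s-2))^2}{4\delta}\sim2^{k-1}k^2ws^{k-2}
\asymp\delta^{1-2/d}.
\]
For $d<2$ this tends to zero, and (a) follows from Theorem \ref{thm:iff}. For $d=2$ we have
$k=2$ and $w=1$, so the limit is $8$. Then $\Lambda\Rightarrow\mathcal N(0,8)$, and Lemma
\ref{lem:law} gives (b). For $d>2$, \eqref{eq:dec} gives $\E T^{*2}=O(\delta^{1-2/d})$, and
(c) follows from Markov's inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:true}}]
Note that $D=o(n)$. Put $\zeta_i:=\sum_{j\in B_i}e_j$ and
$\hat e:=(n\delta)^{-1}\sum_ib_ie_i$, so that the average of the $\zeta_i$ is
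$\delta\hat e$. Then
\[
T^\dagger=\frac nL\,(R-\hat e\Lambda),\qquad
R=\frac1{\sqrt n}\sum_{k\le K}(\zeta_{u_k}-\delta\hat e).
\]
By \eqref{eq:four}, $\E\hat e^2=O(D/(n\delta))$. Also
$\E\Lambda^2\le\Delta_{n,2}/\delta\le D$, and $\Lambda$ is independent of the data. So
$\hat e\Lambda\to0$ and $L/n\to1$ in probability. It remains to treat $R$.

The bootstrap variance of $R$ is $(K\delta/n)(e^\top\Omega e/n-\delta\hat e^2)$, and
$\delta\hat e^2=o_p(1)$. The triangle inequality for the seminorm defined by $\Omega$ gives
\begin{equation}\label{eq:center}
\big|\hat\Sigma^{1/2}-(e^\top\Omega e/n)^{1/2}\big|\le|\bar Y-\mu|\sqrt D=o_p(1).
\end{equation}
So the bootstrap variance of $R$ tends to $\Sigma$ in probability. The sum of the bootstrap
fourth moments of its terms is at most $16(n^2\delta)^{-1}\sum_i\zeta_i^4$. By
\eqref{eq:four}, this has mean $O(D/n)$. Lyapunov's theorem proves the first assertion.

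For i.i.d.\ data with a finite fourth moment, \eqref{eq:four} follows by expanding the
power. Moreover, $e^\top\Omega e/n$ has mean $\sigma^2$ and variance
$O(\|\Omega\|_F^2/n^2)=O(D^2/(n\delta))$. Now \eqref{eq:center} gives
$\hat\Sigma\to\sigma^2$ in probability.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}\label{lem:sizes}
Fix a network and a radius. Let $b$ and $b'$ be the sizes of two independently and
uniformly chosen blocks, and let $x$ be a median of $b$. For $t>0$ put
$V(t):=\E\min\{(b-b')^2/t^2,1\}$. There is an absolute constant $C_0$ such that for all
$t,y>0$:
\begin{itemize}
\item[(a)] $\min\{y^2/t^2,1\}\,\PM(|b-x|\ge y)\le2V(t)$;
\item[(b)] $|x-\delta|\le t\sqrt{V(t)}+DV(t)$;
\item[(c)] $\PM(|\Lambda|\le t/\sqrt n)\le2C_0\,(KV(t))^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $b$, the median $x$ lies between $b$ and $b'$ with probability at least $1/2$. So
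$\PM(|b-x|\ge y)\le2\PM(|b-b'|\ge y)$, and (a) follows. A median minimizes the mean
absolute deviation, so $|x-\delta|\le\E|b-x|\le\E|b-b'|$. Splitting the last expectation at
$|b-b'|=t$ gives (b).

For (c) we use the inequality of \citet{Esseen}. It states that if $X_1,\dots,X_K$ are
independent and $X_k'$ is an independent copy of $X_k$, then
\[
\sup_a\PM\Big(a\le\sum_kX_k\le a+t\Big)\le
C_0\Big(\sum_k\E\min\{(X_k-X_k')^2/t^2,1\}\Big)^{-1/2}.
\]
Apply it to $X_k=b_{u_k}$ and to two adjacent intervals of length $t$.
\end{proof}

The last lemma is the information inequality for a single block. Its proof correlates a
monotone function with the martingale of an adaptive exploration. This device is used for
decision trees by \citet{OS}, and the same martingale appears in percolation theory
\citep{AKN}. For related lower bounds on fluctuations, see \citet{Chatterjee}.

\begin{lemma}\label{lem:block}
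In a finite graph, let $S$ be a set of nodes whose statuses, present or absent, are
prescribed, and let $i\in S$ be present. Let each other node be present independently with
probability $p\in(0,1)$. Let $B$ be the ball of radius $s$ around $i$ in the subgraph
induced by the present nodes. Let $h\ge2$ be an integer, let $g:\Z\to\R$ be nondecreasing
and constant on $\{h-1,h,\dots\}$, and put $\nabla g(j):=g(j)-g(j-1)$. Then
\[
\sqrt{\frac{1-p}h}\ \E\big[|B\setminus S|\,\nabla g(|B|)\big]\le\big(\E\,g(|B|)^2\big)^{1/2}.
\]
Moreover, there is an exploration that examines the nodes outside $S$ one at a time, meets
fewer than $h$ present nodes, and either finds $B$ or shows that $|B|\ge h$.
\end{lemma}

\begin{proof}
Order the nodes. At each step consider the subgraph induced by the nodes known to be
present. Let $\tilde B\subset B$ be the ball of radius $s$ around $i$ in this subgraph.
Call a node of unknown status \emph{eligible} if it has a neighbor at distance at most $s-1$
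from $i$ in this subgraph. Stop if $|\tilde B|\ge h$ or if no node is eligible. Otherwise
examine the first eligible node.

Let $\nu$ be the number of examined nodes that are present. Each of them joins $\tilde B$
at once, so $\nu<h$. Suppose that the exploration stops with $|\tilde B|<h$. On a path of
present nodes of length at most $s$ starting at $i$, the first node of unknown status would
be eligible. So there is no such node, and $\tilde B=B$. It follows that
$\nu=|B\setminus S|$ whenever $|B|<h$, and in particular whenever $\nabla g(|B|)\neq0$.

For $v\notin S$, let $X_v$ indicate that $v$ is present and $J_v$ that $v$ is examined. The
sum $\Xi:=\sum_{v\notin S}J_v(X_v-p)$ is the final value of a martingale indexed by the
steps of the exploration. Hence
\[
\E\,\Xi^2=p(1-p)\sum_v\E J_v=(1-p)\,\E\nu\le(1-p)h .
\]
The indicator $J_v$ is a function of the statuses of the nodes other than $v$. Let
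$B^{v,1}$ and $B^{v,0}$ be the balls obtained by setting $X_v=1$ and $X_v=0$. Removing a
node cannot shorten a distance, so $B^{v,0}\subset B^{v,1}$. If $J_v=1$, then $v$ belongs
to $B^{v,1}$ but not to $B^{v,0}$. Thus $|B^{v,0}|\le|B^{v,1}|-1$ on $\{J_v=1\}$. Since $g$
is nondecreasing,
\begin{align*}
\E[\Xi\,g(|B|)]&=p(1-p)\sum_v\E\big[J_v\big(g(|B^{v,1}|)-g(|B^{v,0}|)\big)\big]\\
&\ge p(1-p)\sum_v\E\big[J_v\nabla g(|B^{v,1}|)\big]\\
&=(1-p)\sum_v\E\big[J_vX_v\nabla g(|B|)\big]
=(1-p)\,\E\big[|B\setminus S|\,\nabla g(|B|)\big].
\end{align*}
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\end{document}
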